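\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\CC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1} (#2). }

\title[Spurious missing limits]{Spurious Missing Limits at All Large Widths in Completed Kernel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adding derivative blocks to a model of $P$ translated kernels makes its best approximation attainable. We show that a large width does not make the completed problem safe for local descent, even when the target belongs to the model. Consider least-squares approximation of a sum of $k$ Gaussian translates on the line, with unrestricted centres and $P\ge k$. The ordinary class has no spurious local minimizer. Neither does the completed class, if the target weights have one sign. For almost every other choice of weights, the completed class has a spurious strict local minimizer at every sufficiently large width, and its loss stays bounded away from zero. Ordinary gradient flow converges to this state from an open set, with diverging weights. For two-neuron targets and a class of totally positive kernels, we find all local minimizers at every width $P\ge2$. For Gaussians in the $H^1$ energy, a one-neuron target already produces such a state at each of these widths.
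\end{abstract}
\maketitle

\section{Introduction}

When the centres of translated kernels merge, their weights can diverge while their sum converges to a block of kernel derivatives. Fern\'andez \cite{F} showed that, for smooth kernels on the line, these blocks account for all missing limits. Adding them, a step called \emph{completion}, restores attainment of variational problems. That paper leaves convergence guarantees for training to future work. Fern\'andez and Zuazua \cite{FZ} have since constructed a descent method on the completed Gaussian class that converges to a stationary point.

How far can such guarantees go? The most favourable case is a target that is itself a sum of $k$ translates, fitted with $P\gg k$ translates. The optimal loss is then zero and is attained with bounded weights, so collisions might seem irrelevant. We prove that they still obstruct descent. For Gaussian least squares, the signs of the target weights decide whether they do at large widths, outside a null set of weights.

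\subsection{Contributions}
All results concern quadratic energies, kernels of fixed shape, and unrestricted centres. Except in Corollary~\ref{cor:dim}, the domain is the real line.

\begin{itemize}[leftmargin=2.5em]
\item \textbf{A sign dichotomy.}
For Gaussians in $L^2$, a target with weights of one sign has no spurious local minimizer in the completed class when $P\ge k$. Almost every target with both signs has one at all large widths, with loss tending to a positive limit (Theorem~\ref{thm:main}). All spurious local minimizers are missing limits.

\item \textbf{The full landscape for two-neuron targets.}
Under a total positivity assumption, two opposite weights produce exactly one or two spurious local minimizers at every width $P\ge2$. For a suitable fixed target, the relative error at one of them is as close to one as we wish, uniformly in $P$ (Theorem~\ref{thm:two}). This covers unit-slope tanh networks for the Poisson energy.

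\item \textbf{The modified Helmholtz problem.}
For Gaussians in $H^1$, the setting of \cite[Section~4.2]{F}, positive weights give no protection. A single Gaussian target has a spurious local minimizer at every width $P\ge2$, with more than $7/8$ of the loss of the zero function (Theorem~\ref{thm:H1}).
\end{itemize}

\subsection{Related work}
We compare these results with work on completion, on neural landscapes, and on classical approximation.

\noindent\textbf{Completion.}
Zuazua \cite{Z} describes how an energy can control the state without controlling its parameters. The results of \cite{F,FZ} on attainment and collisions concern global minimizers. Our local test, Proposition~\ref{prop:trap}, is close in spirit to the analysis of a double centre in \cite[Theorem~3.3]{F} and of cluster splitting in \cite[Theorem~2.5]{FZ}. The latter paper also exhibits a stationary pair that is not a local minimizer. The states constructed here are strict local minimizers in the whole completed class.

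\noindent\textbf{Width and spurious minima.}
Spurious minima occur for realizable ReLU targets \cite{SS}, and extra neurons can remove some of them \cite{AF}. Venturi, Bandeira and Bruna \cite{VBB} construct spurious valleys at any given width, with data chosen for that width. Zimmermann et al.\ \cite{ZBGL} give a ReLU minimum that persists at all widths, although it is flat beyond width three. Minima at infinity are studied in \cite{JL}. Martinelli et al.\ \cite{M} observe that training often follows channels in which neurons merge, and analyse a two-neuron student. Here the target is fixed and realizable, the minimizers are strict at all large widths, and we determine, up to a null set, which Gaussian targets have them.

\noindent\textbf{Zero counting.}
Chebyshev systems are a standard tool in approximation by exponential sums and $\gamma$-polynomials \cite{B,KS}. Theorem~\ref{thm:main}(i) is a zero count of this classical kind, and we claim no novelty for it. First-order conditions at coalescing exponents go back to Kammler \cite{K}. Their expression through consecutive orthonormal coefficients is familiar from Laguerre approximation \cite{C}. The main new ingredients are a reduction of large blocks to a problem on a half-line, and a monotonicity argument that solves this problem for every target with both signs.

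\section{Preliminaries}

We begin with an explicit example and then fix the notation.

\subsection{A two-Gaussian example}
Let $K(x)=e^{-x^2/2}$ and $g(x)=K(x+1)-K(x-1)$. A block of multiplicity $P$ centred at $-x$, with $x>1$, spans the first $P$ Hermite functions about that point. By \eqref{eq:hermite} below, the $j$th Hermite coefficient of $g$ has the sign of
\[
x-j\log\frac{x+1}{x-1}.
\]
Choose $x=x_P$ so that this vanishes at $j=P$, and let $u_P$ be the $L^2$ projection of $g$ onto the block. The vanishing of coefficient $P$ makes $u_P$ stationary. Coefficients $P-1$ and $P+1$ have opposite signs, and we shall see that this makes every small splitting of the block increase the loss.

Since $x_P\sim\sqrt{2P}$, the block retreats as the width grows. Its additional neurons are spent on reaching back to the target. In the limit it fits the left lobe of $g$ and misses the right one.

\subsection{Models, energies and traps}
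Let $H=H^m(\R)$ with an integer $m\ge0$. Let $K$ be real and integrable, with $\int K\ne0$ and $K\in H^s(\R)$ for every $s$. Put $F(y)=K(\cdot-y)$. The \emph{ordinary class} $\M_P$ consists of the sums $u_\theta=\sum_{i=1}^Pw_iF(t_i)$, where $\theta=(w,t)\in\R^{2P}$. The \emph{completed class} $\CC_P$ is its closure in $H$.

For a list $t\in\R^n$, let $V(t)$ be the span of those $F^{(j)}(y)$ for which $y$ occurs in $t$ more than $j$ times. It has dimension $n$, and $\CC_P=\bigcup_{t\in\R^P}V(t)$ by \cite[Theorem~3.2]{F}. The case $m=0$ follows from $m=1$ through the isometry $(1-\partial^2)^{-1/2}$. Thus each $u\in\CC_P$ is uniquely a sum
\begin{equation}\label{eq:blocks}
u=\sum_{q=1}^Q\sum_{j<\nu_q}\gamma_{q,j}F^{(j)}(c_q),
\qquad \gamma_q:=\gamma_{q,\nu_q-1}\ne0,
\end{equation}
of blocks with distinct centres $c_q$ and multiplicities $\nu_q$. Its \emph{order} $\sum_q\nu_q$ is at most $P$.

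The energy and target are
\begin{equation}\label{eq:target}
J(v)=\tfrac12\|v-g\|_H^2,\qquad
g=\sum_{i=1}^ka_iF(b_i),\qquad b_1<\dots<b_k,\quad a_i\ne0.
\end{equation}
For $m=1$, $J$ is the Ritz energy of $-u''+u=f$, up to a constant. For $m=0$, it is the Ritz energy of $-u''=f$ written in terms of $v=u'$. The kernels $\sech^2x$ and $e^{-x^2/2}$ then correspond to tanh and erf networks of fixed slope.

Local minimizers are understood in the topology of $H$. A local minimizer is \emph{spurious} if it differs from $g$. The \emph{correlation} of $v\in H$ is the function $y\mapsto\ip{v}{F(y)}$, and $\varphi$ denotes the correlation of the residual $g-u$. We call \eqref{eq:blocks} a \emph{trap} in $\CC_P$ if it has order $P$ and, for every $q$,
\begin{gather}
\varphi(c_q)=\dots=\varphi^{(\nu_q)}(c_q)=0,\label{eq:first}\\
\gamma_q\,\varphi^{(\nu_q+1)}(c_q)<0.\label{eq:second}
\end{gather}
Some results use the following form of total positivity.

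\begin{asu}\label{asu}
For every $n$, the correlation of each nonzero $v\in\CC_n$ has at most $n-1$ real zeros, counted with multiplicity. Moreover, there is $\lambda>0$ such that $K^{(j)}(x)=O(e^{-2\lambda|x|})$ for every $j$.
\end{asu}

Lemma~\ref{lem:examples} verifies it for $e^{-x^2/2}$ and $\sech^2x$ in $L^2$, and for $\sech x$ in $H^1$.

\section{Main results: the landscape of the completed class}

We first describe how a trap obstructs training, and then determine when traps exist. All proofs are in Appendix~\ref{app}.

\subsection{Traps capture descent}

\begin{proposition}[Local test and attraction]\label{prop:trap}
Let $g\in H$, and let $u\in\CC_P$ have order $P$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $u$ is a local minimizer on $\CC_P$, then \eqref{eq:first} holds, and $\gamma_q\varphi^{(\nu_q+1)}(c_q)\le0$ whenever $\nu_q\ge2$.
\item A trap is a spurious strict local minimizer on $\CC_P$. Every target sufficiently close to $g$ has a nearby trap with the same multiplicities.
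\item A trap $u$ has a neighbourhood in $\CC_P$ on which $J\ge J(u)$ and which no continuous path of nonincreasing energy leaves. For a nonempty open set of initial parameters, the flow $\dot\theta=-\nabla_\theta J(u_\theta)$ satisfies $u_\theta\to u$ in $H$. If some $\nu_q\ge2$, then also $\|w\|_2\to\infty$.
\end{enumerate}
\end{proposition}

The first assertion in (iii) concerns states, so it holds in every system of coordinates for the model.

\subsection{The signs of the target decide the Gaussian landscape}

\begin{theorem}[Sign dichotomy]\label{thm:main}
Let $K(x)=e^{-x^2/2}$ and $H=L^2(\R)$, and fix the centres $b_i$ in \eqref{eq:target}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $P\ge k$, then $J$ has no spurious local minimizer on $\M_P$.
\item If $P\ge k$ and all $a_i$ have the same sign, then $J$ has no spurious local minimizer on $\CC_P$.
\item For Lebesgue-almost every $a\in\R^k$ with entries of both signs, there are $n<k$ and $P_0$ with the following property. For every $P\ge P_0$, the class $\CC_P$ contains a trap $u_P$ formed by $n$ single translates and one block of multiplicity $P-n$, and
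\[
\lim_{P\to\infty}J(u_P)>0=\min_{\M_k}J.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii) apply to the same targets. The ordinary class therefore has no bad local minimizer, yet ordinary training fails on an open set. On that set the state converges, centres merge and weights diverge. These are also the symptoms of nonattainment in \cite{F}, so they do not certify that the limit is optimal.

The proof rests on the following picture. As $\nu\to\infty$, a block of multiplicity $\nu$ centred at $\xi-\sqrt{2\nu}$ removes the residual on $(-\infty,\xi)$ and leaves it unchanged on $(\xi,\infty)$. The remaining translates then solve a least-squares problem on a half-line. A trap forms when their residual has a simple zero at the endpoint $\xi$.

\begin{corollary}[Collinear targets in any dimension]\label{cor:dim}
Consider translates of $e^{-|x|^2/2}$ in $L^2(\R^d)$, with centres free in $\R^d$, and a target whose centres lie on a line. The local minimizers on the ordinary class and on its closure are exactly those of the one-dimensional problem, multiplied by the transverse Gaussian. Strictness is preserved.
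\end{corollary}

\subsection{Two-neuron targets at every width}

\begin{theorem}[Classification]\label{thm:two}
Under Assumption~\ref{asu}, parts \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main} remain valid. If $k=2$ and $a_1a_2<0$, the following hold for every $P\ge2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item There are exactly one or two spurious local minimizers on $\CC_P$. Each is a trap consisting of one block of multiplicity $P$, centred outside $[b_1,b_2]$.
\item If $g=\delta F(b_1)-F(b_2)$ with $e^{-\lambda(b_2-b_1)}<\delta<1$, then one of them satisfies $J(u_P)>(1-\delta^2)J(0)$.
\end{enumerate}
\end{theorem}

Under Assumption~\ref{asu}, two target neurons are thus the fewest that can produce a trap. The loss in (ii) is also essentially the largest possible. Indeed, a local minimizer $u$ is orthogonal to $g-u$, so $J(u)\le J(0)$.

\subsection{One neuron suffices in the modified Helmholtz energy}

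\begin{theorem}[Gaussians in $H^1$]\label{thm:H1}
Let $K(x)=e^{-x^2/2}$ and $H=H^1(\R)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $g=K$, then for every $P\ge2$ there is a trap $u_P\in\CC_P\setminus\M_P$ with $J(u_P)>\frac78J(0)$.
\item For fixed centres $b_i$ and almost every $a\in\R^k$, there are traps $u_P\in\CC_P\setminus\M_P$ for all large $P$, with $\liminf_{P\to\infty} J(u_P)>0$.
\end{enumerate}
\end{theorem}

\section{Discussion and perspectives}

Completion settles whether a best state exists. For the models treated here, completion, exact realizability and large width together do not guarantee that continuous descent finds it. The limiting loss need not even tend to zero with the width. A global guarantee needs further input, such as a sign condition, a restriction on the initialization, or a nonlocal move.

Our results have two limitations. The attracting neighbourhood depends on $P$, and we do not estimate the probability of reaching it from a random start. The Gaussian traps also lie at distance about $\sqrt{2P}$ from the target. A fixed box for the centres, as used in the two-dimensional experiments of \cite{F} and the algorithm of \cite{FZ}, excludes these particular traps at large width.

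Three questions remain:
\begin{itemize}[leftmargin=2.5em]
\item \textbf{An exact dichotomy.} Does every target with both signs have a spurious local minimizer for every $P\ge k$ under Assumption~\ref{asu}, as it does for $k=2$?
\item \textbf{Constrained centres.} Which traps survive in a fixed box, and how fast does their loss decay?
\item \textbf{Trainable shapes.} Does the dichotomy persist when slopes or variances are also trained?
\end{itemize}

\appendix
\section{Proofs of the main results}\label{app}

We use three classical facts \cite{KS}.
\begin{itemize}[leftmargin=2.5em]
\item A nonzero real exponential polynomial $\sum_qp_q(x)e^{c_qx}$ has fewer than $\sum_q(1+\deg p_q)$ real zeros, counted with multiplicity.
\item A nonzero sum $\sum_id_ie^{y_ix}$ with increasing $y_i$ has no more real zeros, counted with multiplicity, than $(d_i)$ has sign changes (Descartes' rule).
\item A nonzero continuous function orthogonal to an $n$-dimensional Chebyshev space on an interval changes sign there at least $n$ times.
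\end{itemize}

\subsection{The local test}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
\step1{Coordinates}
For $t\in\R^\nu$ and a polynomial $p$ of degree below $\nu$, let $B(p,t)$ be the divided difference of $y\mapsto p(y)F(y)$ at $t$. It is smooth in $(p,t)$ and symmetric in $t$. By the Leibniz rule,
\[
B(p,t)=\sum_{j=1}^\nu p[t_j,\dots,t_\nu]\,F[t_1,\dots,t_j],
\]
so $p\mapsto B(p,t)$ is a bijection onto $V(t)$. The state $B(p,t)$ has order $\nu$ if $p$ vanishes at no node. For distinct nodes its weights are
\begin{equation}\label{eq:weights}
w_i=p(t_i)\Big/\prod_{l\ne i}(t_i-t_l).
\end{equation}
Write the $q$th block of $u$ as $B(p_q,c_q\mathbf 1)$, so that $p_q(c_q)=(\nu_q-1)!\,\gamma_q$. For polynomials $\pi_q$ of degree below $\nu_q$ and vectors $s_q\in\R^{\nu_q}$, put
\[
\zeta=(\pi_q,s_q)_q\in\R^{2P},\qquad
U(\zeta)=\sum_qB(p_q+\pi_q,\,c_q\mathbf 1+s_q).
\]

We claim that every sequence $v_n\to u$ in $\CC_P$ eventually has the form $U(\zeta_n)$ with $\zeta_n\to0$. Let $v_n\in V(t_n)$ with $t_n\in\R^P$. On a small interval about the origin, $\widehat v_n/\widehat K\to\widehat u/\widehat K$ in $L^2$. The operator
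\[
\prod_{l=1}^P\frac{\partial+it_{n,l}}{1+|t_{n,l}|}
\]
annihilates $\widehat v_n/\widehat K$. Take any subsequence along which all nodes converge in $[-\infty,\infty]$. The operators then converge to a nonzero multiple of $\prod(\partial+it_l)$, taken over the finite limits $t_l$. This operator annihilates $\widehat u/\widehat K$, so each $c_q$ occurs at least $\nu_q$ times among the limits. Since $\sum\nu_q=P$, the reordered nodes converge to those of $u$. The polynomials converge as well, because the limiting linear map from polynomials to states is injective.

\step2{Second-order expansion}
Taylor's formula gives
\begin{align*}
B(p,c\mathbf 1+s)={}&\frac{(pF)^{(\nu-1)}(c)}{(\nu-1)!}
+\Bigl(\sum_is_i\Bigr)\frac{(pF)^{(\nu)}(c)}{\nu!}\\
&+S(s)\frac{(pF)^{(\nu+1)}(c)}{(\nu+1)!}+O(|s|^3),
\end{align*}
where $S(s)=\frac12\bigl((\sum_is_i)^2+|s|^2\bigr)$ is positive definite. Pairing with $g-u$ replaces $F$ by $\varphi$. Hence $E(\zeta):=J(U(\zeta))-J(u)$ is stationary at $0$ exactly when \eqref{eq:first} holds. In that case
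\[
E(\zeta)=\tfrac12\|DU(0)\zeta\|^2
-\sum_q\frac{\gamma_q\varphi^{(\nu_q+1)}(c_q)}{\nu_q(\nu_q+1)}S(s_q)+O(|\zeta|^3).
\]
If $\nu_q\ge2$, vary only $s_q$, with zero sum. Then $DU(0)\zeta=0$, which proves (i).

At a trap the quadratic part is positive definite: its vanishing forces first all $s_q=0$ and then all $\pi_q=0$. By Step~1, $u$ is a strict local minimizer, and $u\ne g$ by \eqref{eq:second}. For nearby targets, the implicit function theorem gives a unique nearby critical point. By uniqueness it is invariant under permutations within each $s_q$, so the multiplicities are unchanged. The strict inequalities persist. This proves (ii).

\step3{Descent}
Choose a closed ball about $\zeta=0$ on which $\zeta\cdot\nabla E\ge E\ge c|\zeta|^2$, the nodes of different blocks stay apart, and each $p_q+\pi_q$ stays away from zero at its nodes. By Step~1, its image contains all $v\in\CC_P$ with $\|v-u\|\le r$, for some $r>0$. Since $U$ is Lipschitz on the ball, these $v$ satisfy $J(v)-J(u)\ge c'\|v-u\|^2$. No continuous descent path can therefore leave
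\[
\mathcal N=\{v\in\CC_P:\ \|v-u\|<r,\ J(v)<J(u)+c'r^2\}.
\]

The set of $\theta$ with $u_\theta\in\mathcal N$ is open, and it is nonempty by density. The energy identity gives $|\theta(\tau)-\theta(0)|^2\le\tau J(u_{\theta(0)})$, so the flow exists for all times $\tau\ge0$. Along it, $u_\theta=U(\zeta)$ has order $P$. Its nodes are thus distinct, and its weights are given by \eqref{eq:weights}.

By the same formula, the ordinary parameters of the curve $\alpha\mapsto U(\alpha\zeta)$ have speed at most $C\|w\|_2$ at $\alpha=1$. Consequently $E\le C\|w\|_2|\nabla_\theta J|$, and
\[
\dot E=-|\nabla_\theta J|^2\le-\frac{c''E^2}{1+\tau}.
\]
It follows that $E\to0$ and $\zeta\to0$. If some $\nu_q\ge2$, the weights \eqref{eq:weights} diverge.
\end{proof}

We shall apply the test in orthonormal coordinates. Let $e_0(c),e_1(c),\dots$ be the Gram--Schmidt orthonormalization of $F(c),F'(c),\dots$, and put $\psi_j(x)=\ip{F(x)}{e_j(0)}$. Then $\ip{F(y)}{e_j(c)}=\psi_j(y-c)$.

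Suppose that $v$ has no block at $c$, and let
\[
m_j=\ip{g-v}{e_j(c)},\qquad u=v+\sum_{j<\nu}m_je_j(c).
\]
Then $\varphi$ vanishes to order at least $\nu$ at $c$. The coefficient of $F^{(\nu-1)}(c)$ in $u$ is a positive multiple of $m_{\nu-1}$, and $\varphi^{(\nu)}(c)$ is a positive multiple of $m_\nu$. If $m_\nu=0$, then $\varphi^{(\nu+1)}(c)$ is a positive multiple of $m_{\nu+1}$. For this block, conditions \eqref{eq:first}--\eqref{eq:second} therefore read
\begin{equation}\label{eq:test}
m_\nu=0,\qquad m_{\nu-1}m_{\nu+1}<0.
\end{equation}

\subsection{Totally positive kernels}

\begin{lemma}\label{lem:examples}
Assumption~\ref{asu} holds for $e^{-x^2/2}$ and $\sech^2x$ in $L^2$, and for $\sech x$ in $H^1$.
\end{lemma}

\begin{proof}
The decay is clear. In $L^2$, it suffices to show that every $V(t)$ is a Chebyshev space. Indeed, if the correlation of $0\ne v\in\CC_n$ vanished on a list $y\in\R^n$, then $v\perp V(y)$. So $v$ would have $n$ sign changes, which is impossible.

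For the Gaussian, $V(t)$ consists of exponential polynomials multiplied by $K$. For $\sech^2$, put $X=e^{2x}$ and $Y=e^{2y}$, so that
\[
\sech^2(x-y)=4XY\int_0^\infty\tau e^{-\tau X}e^{-\tau Y}\,d\tau.
\]
A nonzero element of $V(t)$, $t\in\R^n$, is thus $X$ times the Laplace transform of a function with at most $n-1$ sign changes. It cannot vanish at $n$ points $X_i$, because the functions $e^{-\tau X_i}$ span a Chebyshev space.

Finally, $1+\partial$ is an isometry from $H^1$ to $L^2$ that maps $\sech x$ to $e^{-x}\sech^2x$. The exponential factor preserves the Chebyshev property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two} and of Theorem~\ref{thm:main}\textup{(i)--(ii)}]
\step1{Counting centres}
Let $P\ge k$, and let $u\ne g$ be a local minimizer on $\M_P$ or $\CC_P$. By Assumption~\ref{asu}, $\varphi$ has at most $P+k-1$ zeros. If $u$ had order below $P$, adding a small multiple of some $F(y)$ would lower $J$. So $u$ has order $P$, and \eqref{eq:first} holds. On $\M_P$, this is the usual stationarity condition. It gives $P+Q$ zeros, whence
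\begin{equation}\label{eq:Q}
Q\le k-1.
\end{equation}
On $\M_P$ we have $Q=P\ge k$, a contradiction.

\step2{Weights of one sign}
Let all $a_i>0$, and let $u$ be a spurious local minimizer on $\CC_P$. If $v$ has correlation $f$, then
\begin{equation}\label{eq:pair}
\ip{g-u}{v}=\sum_ia_if(b_i)-\sum_{q,j}\gamma_{q,j}f^{(j)}(c_q).
\end{equation}
Let the list $z$ contain each $c_q$ exactly $\nu_q+1$ times, so that $g-u\perp V(z)$. Prescribe even multiplicities at the $c_q$, with total $n<P+Q$. A sublist of $z$ of length $n+1$ supplies a nonzero $v\in V(z)$ whose correlation $f$ has these zeros. By Assumption~\ref{asu} the multiplicities are exact and there are no other zeros, so we may take $f\ge0$. By \eqref{eq:Q}, some $b_i$ is not a centre of $u$. Hence $\sum_ia_if(b_i)>0$.

If some $\nu_q$ is even, prescribe the multiplicities $2\lceil\nu_q/2\rceil$ at all centres. Then \eqref{eq:pair} gives $0=\sum_ia_if(b_i)$, a contradiction.

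So all $\nu_q$ are odd. Since $Q<P$, we may assume $\nu_1\ge3$. Prescribe $\nu_1-1$ at $c_1$ and $\nu_q+1$ elsewhere. Now \eqref{eq:pair} gives $\gamma_1f^{(\nu_1-1)}(c_1)>0$, and so $\gamma_1>0$.

Next let $v$ be the component of $F^{(\nu_1+1)}(c_1)$ orthogonal to $V(z)$. Its correlation $f$ has exactly the zeros $z$, all of even order, and $f^{(\nu_1+1)}(c_1)=\|v\|^2>0$. Thus $f\ge0$, and
\[
\varphi^{(\nu_1+1)}(c_1)=\ip{g-u}{v}=\sum_ia_if(b_i)>0.
\]
This contradicts Proposition~\ref{prop:trap}(i). For negative weights, replace $g$ by $-g$.

\step3{Two opposite weights}
Let $k=2$ and $a_1>0>a_2$. By \eqref{eq:Q}, a spurious local minimizer is one block of multiplicity $P$. It is the projection of $g$ onto that block, and its centre $c$ is a zero of $m_P$, where
\[
m_j(c)=a_1\psi_j(x_1)+a_2\psi_j(x_2),\qquad x_i=b_i-c.
\]
The function $\psi_j$ vanishes to order $j$ at the origin, with $\psi_j^{(j)}(0)>0$. By Assumption~\ref{asu} it has no other zero. The smooth ratio $\rho_j=\psi_{j+1}/\psi_j$ is injective, since $\psi_{j+1}-\alpha\psi_j$ has at most $j+1$ zeros for each $\alpha$. As $\rho_j(0)=0<\rho_j'(0)$, it is strictly increasing.

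At a zero of $m_P$, both $x_i$ are nonzero. With $A=a_1\psi_P(x_1)\ne0$,
\[
m_{P+1}=A\bigl(\rho_P(x_1)-\rho_P(x_2)\bigr),\qquad
m_{P-1}=A\Bigl(\frac1{\rho_{P-1}(x_1)}-\frac1{\rho_{P-1}(x_2)}\Bigr).
\]
Their product has the sign of $-x_1x_2$. By \eqref{eq:test}, every zero outside $[b_1,b_2]$ gives a trap. By Proposition~\ref{prop:trap}(i), no zero inside gives a local minimizer.

\step4{Existence and uniqueness}
Let $c<b_1$ be a zero of $m_P$. The quotient $\psi_j(x_2)/\psi_j(x_1)$ increases strictly with $j$. Hence $m_j>0$ for $j<P$, and $m_j<0$ for $j>P$. Differentiation is skew-adjoint, so $e_j'=\alpha_{j+1}e_{j+1}-\alpha_je_{j-1}$ with constants $\alpha_j>0$. Therefore $m_P'(c)<0$, and $m_P$ has at most one zero to the left of $b_1$.

Put $d=b_2-b_1$. Such a zero exists when $R(x)=\psi_P(x+d)/\psi_P(x)$ takes the value $|a_1/a_2|$ at some $x>0$. We have $R(0+)=\infty$. Also $\inf R\le e^{-\lambda d}$, since otherwise iteration would contradict $\psi_P(x)=O(e^{-\lambda x})$. A left trap thus exists whenever $|a_1/a_2|>e^{-\lambda d}$.

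The inner product $\ip{F(x)}{F(y)}$ is even in $x-y$, so the same statements hold on the right with $a_1$ and $a_2$ exchanged. One of the two weight ratios is at least one. This proves (i).

\step5{The loss}
In (ii) there is a left trap $u$, and $\ip{u}{F(b_2)}=\sum_{j<P}m_j\psi_j(x_2)>0$. Normalize $\|K\|=1$ and put $\kappa=\ip{F(b_1)}{F(b_2)}\in(0,1)$. Then
\[
\|u-g\|\ge\ip{u-g}{F(b_2)}>1-\delta\kappa.
\]
The claim follows from $(1-\delta\kappa)^2-(1-\delta^2)\|g\|^2=\delta^2(\kappa-\delta)^2$.
\end{proof}

\subsection{Approximation on a half-line}

In this subsection and the next, $K(x)=e^{-x^2/2}$ and $H=L^2(\R)$. We write $\ip{\cdot}{\cdot}_\xi$ and $\|\cdot\|_\xi$ for the inner product and norm of $L^2(\xi,\infty)$.

\begin{lemma}[A residual that vanishes at the endpoint]\label{lem:half}
Suppose that $a_1>0$ and some $a_i<0$. There are $\xi\in\R$ and $v=\sum_{l=1}^n\mu_lF(s_l)$, with $0\le n<k$, distinct $s_l$ and $\mu_l>0$, such that $\sigma=g-v$ and $\phi(y)=\ip{\sigma}{F(y)}_\xi$ satisfy
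\begin{equation}\label{eq:kkt}
\phi\le0\ \text{ on }\R,\qquad \phi(s_l)=\phi'(s_l)=0\quad(1\le l\le n),
\end{equation}
and $\sigma(\xi)=0$. For almost every such $a$, we also have $\sigma'(\xi)\ne0$ and $\phi''(s_l)<0$ for all $l$.
\end{lemma}

\begin{proof}
\step1{Best nonnegative approximation}
Fix $\xi$, and minimize $\|g-v\|_\xi$ over sums of $k$ translates with nonnegative weights. Along a minimizing sequence every term is bounded in norm, because all terms are nonnegative functions. A bounded term whose centre tends to $\pm\infty$ tends to zero pointwise on $(\xi,\infty)$, and hence weakly. Along a subsequence the other terms have convergent parameters. By weak lower semicontinuity, their limit is a minimizer $v_\xi$.

Let $v_\xi$ have $n$ distinct centres $s_l$ with positive weights, and define $\sigma_\xi$ and $\phi_\xi$ as in the statement. Since $g$ has a negative weight, $\sigma_\xi\ne0$. Stationarity gives $\phi_\xi(s_l)=\phi_\xi'(s_l)=0$, so
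\begin{equation}\label{eq:2n}
\sigma_\xi\text{ has at least $2n$ sign changes in }(\xi,\infty).
\end{equation}
It has at most $k+n-1$ zeros, whence $n<k$. A further translate can therefore be added, which shows that $\phi_\xi\le0$.

Thus \eqref{eq:kkt} holds. It identifies $v_\xi$ as the projection of $g$ onto the convex cone of all nonnegative sums, so $v_\xi$ is unique. Dividing $\phi_\xi(y)$ by $\int_\xi^\infty K(x-y)\,dx$ and letting $y\to-\infty$ gives $\sigma_\xi(\xi)\le0$.

Let $L(\xi)$ be the leftmost centre of $v_\xi$, with $L(\xi)=+\infty$ if $v_\xi=0$.

\step2{Comparison}
We claim that
\begin{equation}\label{eq:compare}
\xi<\eta\ \text{ and }\ \sigma_\xi\le0\text{ on }[\xi,\eta]
\quad\Longrightarrow\quad L(\eta)\le L(\xi).
\end{equation}
Otherwise $D=v_\eta-v_\xi=\sum_id_iF(y_i)$, written with increasing $y_i$ and nonzero $d_i$, has $d_1<0$. If $d_i<0$, then $y_i$ is a centre of $v_\xi$. If $d_i>0$, it is a centre of $v_\eta$. In both cases \eqref{eq:kkt} gives
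\begin{equation}\label{eq:signs}
d_i\,(\phi_\xi-\phi_\eta)(y_i)\le0.
\end{equation}

Let $D^\flat$ equal $-1$ on $(-\infty,\eta]$ and $D$ on $(\eta,\infty)$, and suppose that it changes sign at $M$ points. Since $D<0$ near $-\infty$, the function $D$ has at least $M$ sign changes. By Descartes' rule we can select $M+1$ indices, starting with $i=1$, along which the $d_i$ alternate in sign.

Take a nonzero combination $v_0=\sum\varepsilon_iF(y_i)$ over these indices that vanishes at the $M$ points. By Descartes' rule, it has no further zeros, these zeros are simple, and the $\varepsilon_i$ alternate. Normalize $\varepsilon_1<0$. Then $\varepsilon_id_i>0$ and $v_0D^\flat\ge0$. Hence
\[
\sum_i\varepsilon_i(\phi_\xi-\phi_\eta)(y_i)
=\int_\xi^\eta\sigma_\xi v_0\,dx+\int_\eta^\infty Dv_0\,dx>0,
\]
contrary to \eqref{eq:signs}.

\step3{Large $\xi$}
Let $\delta$ be half the smallest gap between the $b_i$. We show that
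\begin{equation}\label{eq:large}
L(\xi)>b_1+\delta\qquad\text{for all large }\xi.
\end{equation}
Let $j_0\ge2$ be the last index with $a_{j_0}<0$, and put $p=k-j_0$. Apply $\prod_{i>j_0}(\partial-b_i)^2$ to the exponential sum $\sigma_\xi/K$. The target terms with $i>j_0$ vanish, and the terms from $-v_\xi$ remain nonpositive. Among the other terms, the negative one with index $j_0$ dominates at $+\infty$. The result is therefore negative on an interval $(X,\infty)$ that depends only on $g$. By Rolle's theorem, $\sigma_\xi$ has at most $2p$ zeros there. For $\xi\ge X$, \eqref{eq:2n} gives $n\le p$.

Suppose that $\xi\ge X$ and $L(\xi)\le b_1+\delta$. Then $p\ge1$, and $v_\xi$ has at most $p-1$ other centres. Some $b_i$ with $i>j_0$ is therefore at distance at least $\delta$ from every $s_l$.

Let $v_0$ be the component of $F(b_i)$ orthogonal in $L^2(\xi,\infty)$ to all $F(s_l)$ and $F'(s_l)$. Put
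\[
f(y)=\ip{v_0}{F(y)}_\xi=e^{-y^2/2}\int_\xi^\infty\rho(x)e^{xy}\,dx,\qquad \rho=v_0K.
\]
Then $f$ has a double zero at each $s_l$, $f(b_i)>0$, and
\begin{equation}\label{eq:dual}
\sum_ja_jf(b_j)=\ip{v_0}{\sigma_\xi}_\xi=\phi_\xi(b_i)\le0.
\end{equation}

The density $\rho$ has at most $2n$ sign changes. If its transform vanishes at $s$, division by $y-s$ gives the transform of
\[
\rho_1(x)=e^{-sx}\int_x^\infty\rho(t)e^{st}\,dt.
\]
This density again decays faster than every exponential. The integral vanishes at both $\xi$ and $\infty$, so $\rho_1$ has fewer sign changes than $\rho$. After $2n$ divisions we obtain
\[
f(y)=e^{-y^2/2}\prod_l(y-s_l)^2\int_\xi^\infty\rho_*(x)e^{xy}\,dx,
\]
where $\rho_*$ has one sign. Since $f(b_i)>0$, we have $\rho_*\ge0$ and $f\ge0$.

Now $|b_j-s_l|/|b_i-s_l|\le1+(b_k-b_1)/\delta$. Consequently
\[
f(b_j)\le Ce^{-(b_i-b_j)\xi}f(b_i)\qquad(j\le j_0),
\]
with $C$ depending only on $g$. The terms with $j>j_0$ in \eqref{eq:dual} are nonnegative and include $a_if(b_i)>0$. The sum is thus positive for large $\xi$. This contradiction proves \eqref{eq:large}.

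\step4{Existence of the endpoint}
Suppose that $\sigma_\xi(\xi)<0$ for every $\xi$. Fix $\xi$. By \eqref{eq:compare}, $L(\eta)\le L(\xi)$ for all $\eta$ slightly larger than $\xi$.

Next let $\xi_j\uparrow\xi$. Since
\[
\|g-v_{\xi_j}\|_\xi\le\|g-v_{\xi_j}\|_{\xi_j}\le\|g-v_\xi\|_{\xi_j}\longrightarrow\|g-v_\xi\|_\xi,
\]
the $v_{\xi_j}$ form a minimizing sequence for the problem at $\xi$. As in Step~1, along a subsequence the terms with bounded centres converge uniformly to $v_\xi$. The other terms are nonnegative, so $\sigma_{\xi_j}\le\sigma_\xi+o(1)$ uniformly. Eventually $\sigma_{\xi_j}<0$ on $[\xi_j,\xi]$, and \eqref{eq:compare} applies. As the sequence was arbitrary, $L(\eta)\ge L(\xi)$ for all $\eta$ slightly smaller than $\xi$.

Thus $L$ is nonincreasing at every point, and hence on $\R$. By \eqref{eq:large}, $L(\xi)>b_1+\delta$ for every $\xi$. For $\xi<b_1$, each translate in $v_\xi$ has at least half of its squared norm in $(\xi,\infty)$. Since $\|v_\xi\|_\xi\le\|g\|$, the weights are uniformly bounded. As $\xi\to-\infty$, it follows that
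\[
v_\xi(\xi)=O\bigl(K(\xi-b_1-\delta)\bigr),\qquad g(\xi)\sim a_1K(\xi-b_1).
\]
So $\sigma_\xi(\xi)>0$ eventually, a contradiction. Therefore $\sigma_\xi(\xi)=0$ for some $\xi$.

\step5{Nondegeneracy}
By \eqref{eq:kkt}, $\phi''(s_l)\le0$. Suppose that $\sigma'(\xi)=0$, or that $\phi''(s_l)=0$ for some $l$. Together with $\sigma(\xi)=0$ and the equalities in \eqref{eq:kkt}, this makes $2n+2$ linear conditions on $\sigma$. They force at least $2n+2$ zeros. No nonzero combination of at most $2n+2$ translates satisfies them.

Let $n'$ of the centres $s_l$ differ from all $b_i$. Then $\sigma\ne0$ is a combination of $k+n'$ translates. The conditions have full rank on their span, and leave a space of dimension $k+n'-2n-2$.

The vector $a$ is a smooth function of $\xi$, the $n'$ free centres, an element of this space, and the $n-n'$ weights $\mu_l$ at target centres. These data form a manifold of dimension
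\[
1+n'+(k+n'-2n-2)+(n-n')\le k-1.
\]
There are finitely many such manifolds, so the exceptional vectors $a$ form a null set.
\end{proof}

\subsection{From the half-line to large blocks}

Here $e_j(0)$ is the $j$th Hermite function $h_j$, and
\begin{equation}\label{eq:hermite}
\psi_j(x)=\pi^{1/4}\frac{x^je^{-x^2/4}}{\sqrt{2^jj!}}.
\end{equation}
Put $N=\sqrt{2\nu}$. Stirling's formula gives, locally uniformly in $y$ as $\nu\to\infty$,
\begin{equation}\label{eq:edge}
E_\nu(y):=\sqrt N\,\psi_\nu(N+y)\longrightarrow K(y).
\end{equation}
Moreover, $\psi_{\nu\pm1}(N+y)$ is a positive constant times $(1+y/N)^{\pm1}E_\nu(y)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
Replacing $g$ by $-g$, we may assume $a_1>0$. Let $\xi_0$ and $z_0=(\mu_l,s_l)_{l\le n}$ be given by the nondegenerate case of Lemma~\ref{lem:half}. For $z$ near $z_0$, write $v_z$ for the corresponding sum and $\sigma_z=g-v_z$. If $n=0$, the variable $z$ is absent.

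\step1{Convergence of the reduced energy}
Let $c=\xi-N$, and let $R_{\nu,\xi}$ be the orthogonal projection onto the complement of $e_0(c),\dots,e_{\nu-1}(c)$. By \eqref{eq:hermite},
\[
\ip{R_{\nu,\xi}F(y)}{F(y')}
=\sqrt\pi\,e^{-(y-y')^2/4}\,\Gamma_\nu\bigl(\tfrac12(y-c)(y'-c)\bigr),
\]
where
\[
\Gamma_\nu(t)=e^{-t}\sum_{j\ge\nu}\frac{t^j}{j!}
=\int_0^t\frac{e^{-\tau}\tau^{\nu-1}}{(\nu-1)!}\,d\tau.
\]
The functions $\Gamma_\nu(\nu+\sqrt\nu\,t)$ converge to the normal distribution function $\Phi(t)$, locally uniformly for complex $t$. This follows from Stirling's formula for their derivatives and the central limit theorem at $t=0$. Therefore
\[
\ip{R_{\nu,\xi}F(y)}{F(y')}\longrightarrow
\sqrt\pi\,e^{-(y-y')^2/4}\,\Phi\Bigl(\frac{y+y'-2\xi}{\sqrt2}\Bigr)
=\ip{F(y)}{F(y')}_\xi,
\]
locally uniformly with all derivatives. In the same sense,
\[
\Lambda_\nu(\xi,z):=\tfrac12\|R_{\nu,\xi}\sigma_z\|^2
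\longrightarrow\Lambda(\xi,z):=\tfrac12\|\sigma_z\|_\xi^2.
\]

\step2{The single translates}
The point $z_0$ is critical for $\Lambda(\xi_0,\cdot)$. The Hessian there is the Gram matrix of the functions $F(s_l)$ and $\mu_lF'(s_l)$, plus the positive diagonal entries $-\mu_l\phi''(s_l)$. It is positive definite.

On a small fixed ball about $z_0$, for $\xi$ near $\xi_0$ and large $\nu$, both $\Lambda(\xi,\cdot)$ and $\Lambda_\nu(\xi,\cdot)$ are therefore uniformly convex, with interior minimizers $z(\xi)$ and $z_\nu(\xi)$. These depend smoothly on $\xi$, and $z_\nu\to z$ uniformly.

The derivative $\partial_\xi\nabla_z\Lambda=-\sigma_z(\xi)\nabla_z\sigma_z(\xi)$ vanishes at $(\xi_0,z_0)$, so $z'(\xi_0)=0$. Hence $\xi\mapsto\sigma_{z(\xi)}(\xi)$ has a simple zero at $\xi_0$, with derivative $\sigma_{z_0}'(\xi_0)$.

\step3{The block}
Let $m_j=\ip{\sigma_{z_\nu(\xi)}}{e_j(\xi-N)}$. By \eqref{eq:edge}, $\sqrt N\,m_\nu\to\sigma_{z(\xi)}(\xi)$ uniformly near $\xi_0$. For every large $\nu$, $m_\nu$ therefore vanishes at some $\xi_\nu$, with $\xi_\nu\to\xi_0$.

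At this point, write $\sigma_{z_\nu(\xi_\nu)}=\sum_id_iF(\xi_\nu+y_i)$, where the $k+n$ weights $d_i$ and offsets $y_i$ converge. Since $\sum_id_iE_\nu(y_i)=0$, the number $m_{\nu\pm1}$ has the sign of
\[
\sum_id_iE_\nu(y_i)\,N\bigl[(1+y_i/N)^{\pm1}-1\bigr]
=\pm\sum_id_iy_iK(y_i)+o(1)\longrightarrow\pm\sigma_{z_0}'(\xi_0).
\]
So \eqref{eq:test} holds for large $\nu$.

Put $P=\nu+n$ and
\[
u_P=v_{z_\nu(\xi_\nu)}+\sum_{j<\nu}m_je_j(\xi_\nu-N).
\]
Its residual is $R_{\nu,\xi_\nu}\sigma_{z_\nu(\xi_\nu)}$, so its correlation $\varphi$ converges to $\phi$ locally with all derivatives. At the single translates, stationarity of $z_\nu$ gives \eqref{eq:first}, and $\mu_l\phi''(s_l)<0$ gives \eqref{eq:second}. Thus $u_P$ is a trap, and
\[
J(u_P)\longrightarrow\tfrac12\int_{\xi_0}^\infty\sigma_{z_0}^2\,dx>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Take the line to be the first coordinate axis. For $0\le\alpha\le1$, let $S_\alpha$ multiply the Hermite components of total degree $j$ in the transverse variables by $\alpha^j$. By \eqref{eq:hermite},
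\[
S_\alpha F(y_1,y')=e^{-(1-\alpha^2)|y'|^2/4}F(y_1,\alpha y').
\]
So $S_\alpha$ fixes $g$ and preserves both classes. Unless $v=S_0v$, we have $J(S_\alpha v)<J(v)$ for $\alpha<1$, while $S_\alpha v\to v$ as $\alpha\to1$. Every local minimizer therefore lies in the range of $S_0$.

The orthogonal projection $S_0$ maps each class onto its one-dimensional copy. The identity $J(v)=J(S_0v)+\frac12\|v-S_0v\|^2$ gives the converse and preserves strictness.
\end{proof}

\subsection{Gaussians in the \texorpdfstring{$H^1$}{H1} energy}

\begin{proof}[Proof of Theorem~\ref{thm:H1}]
We keep $h_j$ and $\psi_j$ for the $L^2$ objects in \eqref{eq:hermite}. The basis $e_j(c)$ now refers to $H^1$, and $\chi_j(x)=\ip{F(x)}{e_j(0)}_{H^1}$.

\step1{The orthonormal basis}
Let $\eta_j=\int h_je^x\,dx$. Expanding $\int K(x-y)e^x\,dx$ by \eqref{eq:hermite} shows that $\eta_j$ is a fixed positive multiple of $Y_j/\sqrt{2^jj!}$, where $\sum_jY_js^j/j!=e^{2s+s^2}$. Thus $Y_0=1$, $Y_1=2$ and $Y_{j+1}=2Y_j+2jY_{j-1}$. Put
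\[
f_j=\sum_{\substack{i\le j\\ i\equiv j\ (2)}}\eta_ih_i,\qquad
\beta_j=\frac{Y_{j+2}}{Y_j},\qquad
\omega_j=\tfrac12\sqrt{(j+1)(j+2)}.
\]
The function $(1-\partial^2)h_i$ is a combination of $h_{i-2}$, $h_i$ and $h_{i+2}$, with coefficient $-\omega_i$ on $h_{i+2}$. Its integral against $e^x$ is zero. Pairing it with $f_j$ gives
\[
(1-\partial^2)f_j=\omega_j(\eta_{j+2}h_j-\eta_jh_{j+2})
=\eta_j\bigl(\tfrac14\beta_jh_j-\omega_jh_{j+2}\bigr).
\]
Hence $f_j$ is $H^1$-orthogonal to $h_0,\dots,h_{j-1}$, and $\|f_j\|_{H^1}^2=\eta_j^2\beta_j/4$. So $e_j(0)$ is a positive multiple of $f_j$, and
\begin{equation}\label{eq:chi}
\chi_j(x)=\frac{\beta_j-x^2}{2\sqrt{\beta_j}}\,\psi_j(x).
\end{equation}

The ratios $q_j=Y_{j+1}/Y_j$ satisfy $q_0=2$ and $q_j=2+2j/q_{j-1}$. Induction gives
\[
1+\sqrt{2j+1}\le q_j\le1+\sqrt{2j+3}.
\]
For the upper bound, use $(\sqrt{2j+3}-1)(\sqrt{2j-1}+1)-2j=t-t^2/2\ge0$, where $t=\sqrt{2j+3}-\sqrt{2j-1}$. Since $\beta_j=2j+2+2q_j$, the sequence $\beta_j$ increases strictly, and
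\begin{equation}\label{eq:beta}
\beta_j=2j+2\sqrt{2j}+O(1),\qquad \beta_{j+1}-\beta_j\to2.
\end{equation}

\step2{One neuron}
Let $g=K$ and $c=-\sqrt{\beta_P}$. By \eqref{eq:chi}, the coefficient $m_j=\chi_j(-c)$ has the sign of $j-P$. So $u_P=\sum_{j<P}m_je_j(c)$ is a trap by \eqref{eq:test}.

Each $f_j$ has nonnegative Hermite coefficients, and $\psi_i(-c)>0$ for all $i$. It follows that $\ip{u_P}{K}_{L^2}<0$. Therefore
\[
\sqrt\pi<\ip{K-u_P}{K}_{L^2}\le\|K-u_P\|_{H^1}\|K\|_{H^{-1}}.
\]
Here $\|K\|_{H^{-1}}^2=\int e^{-t^2}(1+t^2)^{-1}dt=\pi e\operatorname{erfc}(1)$ and $\|K\|_{H^1}^2=\frac32\sqrt\pi$. As $e\operatorname{erfc}(1)<0.428$,
\[
\frac{J(u_P)}{J(0)}>\frac{2}{3\sqrt\pi\,e\operatorname{erfc}(1)}>\frac78.
\]

\step3{General targets}
With $y_i=b_i-\xi$, put
\[
A(\xi)=(g-g')(\xi)=\sum_ia_i(1-y_i)K(y_i).
\]
Since $e^{-x}g$ vanishes at $\pm\infty$, $A$ has a zero $\xi_0$. This zero is simple if $k=1$. If $k\ge2$, then $\nabla_aA$ never vanishes, so by Sard's theorem all zeros are simple for almost every $a$. Assume that $A'(\xi_0)\ne0$.

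Let $N=\sqrt{2P}$ and $T_j(y)=(\beta_j-(N+y)^2)/(2N)$. By \eqref{eq:beta}, locally uniformly in $y$,
\[
T_P(y)\to1-y,\qquad
N\bigl[(1+y/N)^{\pm1}T_{P\pm1}(y)-T_P(y)\bigr]\to\pm(1+y-y^2).
\]
By \eqref{eq:edge} and \eqref{eq:chi}, the coefficients $m_j(c)=\ip{g}{e_j(c)}_{H^1}$ satisfy
\begin{equation}\label{eq:mP}
(2P)^{1/4}m_P(\xi-\sqrt{2P})\longrightarrow A(\xi)
\end{equation}
locally uniformly. Hence $m_P$ vanishes at some $c_P=\xi_0-N+o(1)$. Subtract the vanishing sum for $m_P$, as in Step~3 of the proof of Theorem~\ref{thm:main}(iii). For large $P$, this shows that $m_{P\pm1}(c_P)$ has the sign of
\[
\pm\sum_ia_i(1+y_i-y_i^2)K(y_i)\Big|_{\xi=\xi_0}=\pm A'(\xi_0).
\]
The projection $u_P$ of $g$ onto the block at $c_P$ is therefore a trap.

Finally, Bessel's inequality gives $2J(u_P)\ge\sum_{j\ge P}m_j(c_P)^2$. The points $c_P+\sqrt{2j}$ have spacing asymptotic to $(2j)^{-1/2}$. By \eqref{eq:mP}, the terms with $c_P+\sqrt{2j}\le\xi_0+1$ form, up to $o(1)$, a Riemann sum for $\int_{\xi_0}^{\xi_0+1}A^2\,d\xi>0$.
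\end{proof}

\end{document}
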